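# Fast randomized iteration on the Ising transfer matrix: a sharp threshold for the number of retained entries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast randomized iteration (FRI), introduced by Lim and Weare, runs the power method while keeping about $m$ randomly chosen entries of each iterate. We study how $m$ must grow with dimension for their first test problem, the $n\times n$ transfer matrix of the two-dimensional Ising model, in a nonzero field or above the critical temperature. Let $v$ and $u$ be the dominant right and left eigenvectors, normalized so that $v$ and the entrywise product $uv$ are probability vectors. Let $D$ be the relative entropy of $uv$ with respect to $v$. We show that $e^D$ lies between two powers of $n$ with exponents in $(0,1)$, and that it is a sharp threshold in the following sense. If $m\le e^Dn^{-\delta}$ and entries are rounded independently, then from every initial vector the geometric mean of the eigenvalue estimates over any run longer than $C\log n$ is, with high probability, too small by a constant factor. If $m\ge e^Dn^{\delta}$, the iteration started at $v$ keeps its error below $n^{-c}$ for $n^c$ steps. Started from the basis vector aligned with the field, it follows the deterministic power method to this accuracy with $m$ equal to an explicit sublinear power of $n$.

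## 1. Introduction

Monte Carlo versions of the power method have long been used on transfer matrices too large to store (see e.g. [15]). Lim and Weare [11] placed these methods in a general framework. For a non-negative matrix $K$ their scheme reads
$$
\Lambda_{t+1}=\|K\Phi_t(V_t)\|_1,\qquad V_{t+1}=K\Phi_t(V_t)/\Lambda_{t+1},\tag{1}
$$
where the $\Phi_t$ are independent, unbiased random maps that leave about $m$ nonzero entries. They measure error in the norm
$$
|||X|||=\sup_{\|f\|_\infty\le1}\big(\mathbf E|f\cdot X|^2\big)^{1/2},
$$
and prove bounds of order $m^{-1/2}$ whose constants are sometimes free of the dimension $n$. For most applications they predict that $m$ must grow with $n$, but sublinearly. Their first experiment applies (1) to the Ising transfer matrix with $n=2^{50}$ and $m\le2^{24}$.

The purpose of this article is to find the required growth for that matrix. We assume throughout that the field is nonzero or the temperature is supercritical, which covers the parameters of the experiment. The answer is
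$$
m\approx e^{D},\qquad D=\sum_x u(x)v(x)\log u(x),\tag{2}
$$
up to factors $n^{o(1)}$. Above this value an iteration started at the eigenvector stays accurate for a number of steps that is a power of $n$. Below it, with the independent rounding rules analyzed in [11], no initial vector and no length of run gives the correct growth rate. Since $D$ is of order $\log n$, the dimension-free bounds of [11] cannot be extended to this example, even with a loss of $n^{o(1)}$. This is so although the matrix is non-negative and has two nonzero entries per column.

The later convergence theory that we know of gives sufficient conditions. Lu and Wang [12] treat FRI as an inexact power iteration. Weare and Webber [19] prove dimension-free rates for linear systems under contraction hypotheses. Hajłasz, Musco, Weare and Webber [9] do so for deterministic truncation, given a Hermitian matrix with a spectral gap, a compressible eigenvector and a good initial overlap. In the other direction, Nemec [14] gives numerical and heuristic evidence that diffusion Monte Carlo scales exponentially. Brewer et al. [2] trace the errors of population methods to poor overlap between the final-time and intermediate-time distributions, here $v$ and $uv$. Weight collapse in one step of a particle filter is proved in [1]; see also [17].

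The closest result is that of Chatterjee and Diaconis [5]. They show that one round of importance sampling needs a sample of size about the exponential of a relative entropy, provided the log-likelihood ratio is concentrated. Our upper bound adapts their truncation argument to repeated compression. Their lower bound uses independent samples from a known law. Ours must allow for a population that starts anywhere and may come to hold far more of the important entries than a sample from $v$ would. We know of no earlier sharp exponent for the long-run error of a resampled iteration on a lattice model.

Section 2 describes the matrix and Section 3 the compression rules. Sections 4 and 5 contain the upper and lower bounds. All proofs are listed after the references.

## 2. The transfer matrix and its eigenvectors

Let $\Omega=\{-1,1\}^\ell$ and $n=2^\ell$. For $x\in\Omega$ and $s=\pm1$ write $x^s=(x_2,\dots,x_\ell,s)$. At temperature $T$ and field $B$, put $\beta=1/T$ and $h=B/T$. The nonzero entries of the matrix in [11, Section 6.1] are
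$$
K(x^s,x)=\exp\big(x_1(\beta x_2+\beta s+h)\big).
$$
By symmetry we take $h\ge0$. Our standing assumption is that $\beta>0$ and
$$
h>0\quad\text{or}\quad\beta<\beta_c=\tfrac12\log(1+\sqrt2).\tag{3}
$$

All statements about this matrix are for sufficiently large $\ell$. The positive constants $c,C$ may depend on $\beta$, $h$ and fixed parameters such as $\delta$. They do not depend on $\ell$, $m$, the time or the initial vector. "With high probability" means with probability at least $1-e^{-c\ell}$. We write $\nu(F)$ for the mean of $F$ under $\nu$. Vectors are multiplied entrywise, and Lipschitz constants refer to Hamming distance.

Let $\lambda$ be the dominant eigenvalue and $A=K/\lambda$. Normalize the right and left eigenvectors by $\|v\|_1=u\cdot v=1$. Set
$$
\pi=uv,\qquad u_k=(A^{\mathsf T})^k\mathbf 1,\qquad \pi_k=u_kv,\qquad D_k=\pi_k(\log u_k).
$$
Then $u_k\to u$, $D_k=\mathrm{KL}(\pi_k\|v)$ and $D=\mathrm{KL}(\pi\|v)$. The Markov kernel
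$$
S(y\mid x)=u(y)A(y,x)/u(x)
$$
has stationary law $\pi$. Given an initial probability vector $v_0$, let $v_t\propto K^tv_0$ be the normalized power iterates, and define a law on paths by
$$
\mu_N(\gamma_0,\dots,\gamma_N)\propto v_0(\gamma_0)\prod_{t<N}K(\gamma_{t+1},\gamma_t).\tag{4}
$$
If $v_0=v$, then $\gamma_t$ has law $\pi_{N-t}$. We will also use $v_0=e_+$, the basis vector of the all-plus state.

Writing $\gamma_t=(\sigma_{t+1},\dots,\sigma_{t+\ell})$ turns (4) into an Ising model on a helix. Each site $i\le N$ carries the field $h$ and has bonds to $i+1$ and $i+\ell$. The choice $v_0=v$ extends the helix indefinitely into the past.

Two consequences will be used often. First, there is $L=L(\beta,h)$ such that $\log u_k$, $\log u$ and $\log v$ are $L$-Lipschitz and the nonzero entries of $A$ lie in $[e^{-L},e^L]$. Second, given all other spins, an unfrozen spin takes each value with probability at least
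$$
p_0=(1+e^{8\beta+2h})^{-1}.
$$

*Remark 1.* The vector $v$ is the law of the last row of a long cylinder, and $\pi$ is the law of a row deep inside it. Compression selects entries by their present size, which is governed by $v$. Their contribution to iterates far in the future is governed by $\pi$.

Call $F$ *ferromagnetic* if it has the form
$$
F(x)=\text{const}+\log\sum_{\omega}\exp\Big(\sum J_{ij}\sigma_i\sigma_j+\sum h_i\sigma_i\Big),\qquad \sigma=(x,\omega),\quad J_{ij},h_i\ge0,
$$
or is a limit of such functions. Examples are $\log u_k$, $\log u$ and $\log v$.

**Lemma 1.** *Evaluate a ferromagnetic $F$ on distinct spins of a finite Ising model with non-negative couplings and fields. Its mean is nondecreasing in those couplings and fields. The mean does not increase if a fixed set of the spins is replaced by independent uniform signs.*

It follows that the distant future is the most demanding one, so a single number $D$ can control the whole iteration. With $H_2$ the binary entropy in bits, define
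$$
g=\frac12\Big(\frac{\tanh^3\beta-\tanh^5\beta}{1+\tanh^4\beta}\Big)^2>0,\qquad \theta_+=1-H_2(p_0)<1 .
$$

**Lemma 2.**

*(a) For all $k$, $\ \pi_k(\log u)\le D_k\le\pi(\log u_k)\le D$ and $\pi_k(\log v)\ge v(\log v)$.*

*(b) For $r<\ell$, $\ \pi(\log u_r)=r\,\pi(\log u_1)\ge rg$.*

*(c) If $v_0\in\{v,e_+\}$ and $\nu_t$ is the law of $\gamma_t$ under $\mu_N$, then $\mathrm{KL}(\nu_t\|v_t)\le\theta_+\log n$.*

*In particular, $g(\ell-1)\le D\le\theta_+\log n$.*

*Remark 2.* At $T=2.2$ and $B=0.01$, the values used in [11], $\theta_+<0.83$. The constant $g$ is crude. Parts (a) and (b) give the better bound
$$
D\ge(\ell-1)\big[\beta\pi(x_1x_2)+h\pi(x_1)+\log(2\cosh\beta)-\log\lambda\big].
$$
For orientation only, inserting Onsager's zero-field values at this temperature makes the right side about $0.28\log n$.

Assumption (3) enters only through the next lemma.

**Lemma 3.** *Fix $\varepsilon>0$. The following hold uniformly over $1$-Lipschitz functions $F$.*

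*(a) If $v_0\in\{v,e_+\}$ and $t\le N$, then under $\mu_N$, $F(\gamma_t)$ is within $\varepsilon\ell$ of its mean with high probability.*

*(b) If $\gamma$ is a Markov chain with kernel $S$ and any initial law, and $t\ge C\ell$, then $|F(\gamma_t)-\pi(F)|\le\varepsilon\ell$ with high probability.*

*(c) For each fixed integer $R$, $\ |\pi_{R\ell}(F)-\pi(F)|\le Ce^{-cR}\ell$, where $c,C$ depend only on $\beta,h$.*

## 3. Compression rules

A rule maps a probability vector $V$ to a random non-negative vector $\Phi(V)$ with mean $V$. If it returns zero, we set all later $V_t$ and $\Lambda_t$ to zero.

**Basic conditions.** The entries of $\Phi(V)$ are independent, and the expected number of nonzero entries is at most $m$. There is a level $\tau=\tau(V)\in[0,1/m]$ such that, for every $x$,
$$
\Phi(V)(x)\in\{0\}\cup[\tau,\infty),\qquad \operatorname{Var}\Phi(V)(x)\le\tau V(x).\tag{5}
$$

Both independent rules of [11, Section 5] qualify. One rounds each entry to an adjacent multiple of $\tau=1/m$. The other, analyzed in their Lemma 5, keeps entries above $\tau$ exactly and rounds the rest to $0$ or $\tau$. For that rule $\sum_x\min\{1,V(x)/\tau\}=m$, unless $V$ has at most $m$ nonzero entries, in which case we take $\tau=0$.

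**A weaker condition.** For the upper bounds we need only
$$
\operatorname{Var}\big(\varphi\cdot\Phi(V)\big)\le\frac1m\sum_xV(x)\varphi(x)^2\qquad\text{for all }\varphi\ge0.\tag{6}
$$
This follows from the basic conditions. It also holds for multinomial sampling and for the pivotal rule of [19], whose entries are negatively correlated.

It is convenient to drop the normalization in (1). Put
$$
X_0=V_0,\qquad Y_t=\|X_t\|_1\Phi_t(V_t),\qquad X_{t+1}=AY_t.
$$
Write $Y_t=\rho_tX_t$, with $\rho_t=1$ off the support of $X_t$, and let $\tau_t=\|X_t\|_1\tau(V_t)$. Then
$$
\mathbf EX_t=A^tV_0,\qquad \|X_t\|_1=\prod_{s=1}^t(\Lambda_s/\lambda).
$$

## 4. Convergence above the threshold

Corollary 1 of [11] has constants that grow with $\max u/\min u$. For our matrix this ratio is at least $e^{2\beta(\ell-1)}$, as one sees by comparing the all-plus and alternating states. At $T=2.2$ it therefore exceeds $n$. The following bound uses a typical likelihood ratio in place of the extreme one.

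**Theorem 1.** *Let $K$ be any non-negative matrix without zero columns, let $V_0=v_0$, and assume (6). Let $\nu_t$ be the law of $\gamma_t$ under (4). For $\kappa>0$ put*
$$
p=\mu_N\big(\nu_t(\gamma_t)>\kappa\, v_t(\gamma_t)\text{ for some }t<N\big),\qquad \Delta=2p+N\sqrt{\kappa/m}.
$$
*Then*
$$
\mathbf E\Big|\frac{\Lambda_1\cdots\Lambda_N}{\|K^Nv_0\|_1}-1\Big|\le\Delta,\qquad |||V_N-v_N|||\le4\sqrt{2\Delta}.\tag{7}
$$

**Theorem 2.** *Consider the Ising matrix under (3), assume (6), and fix $\delta>0$. Suppose that either*

- *$V_0=v$ and $m\ge e^Dn^\delta$, or*
- *$V_0=e_+$ and $m\ge n^{\theta_++\delta}$.*

*Then both errors in (7) are at most $n^{-c}$ for every $N\le n^c$.*

The second case requires no knowledge of the solution. It confirms, for this example, the sublinear scaling predicted in [11].

## 5. Failure below the threshold

Our main result shows that the first case of Theorem 2 is sharp, and that a different start does not help.

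**Theorem 3.** *Consider the Ising matrix under (3), assume the basic conditions, and fix $\delta>0$. If $m\le e^Dn^{-\delta}$, then for every probability vector $V_0$ and every $t\ge C\log n$,*
$$
\mathbf E\prod_{s=1}^t(\Lambda_s/\lambda)^{1/2}\le e^{-ct}.
$$
*Hence $(\Lambda_1\cdots\Lambda_t)^{1/t}\le e^{-c}\lambda$ with probability at least $1-e^{-ct/2}$.*

The computed free energy per spin is thus wrong by an amount that vanishes neither with $t$ nor with $n$. The iterates themselves also remain inaccurate after any burn-in.

**Corollary 1.** *Suppose in addition that $m\ge\ell^2$. There is $N\le C\log n$ such that, for every $t_0\ge0$,*
$$
\frac1N\sum_{t=t_0}^{t_0+N-1}\mathbf E|\Lambda_{t+1}-\lambda|\ge c,\qquad \frac1N\sum_{t=t_0}^{t_0+N-1}|||V_t-v|||\ge c .
$$

**5.1. Following one path.** The idea is that one retained entry at a $\pi$-typical state has descendants of expected total mass about $e^D$ times its own. Fewer than $e^D$ entries cannot hold that mass unless the level $\tau_t$ rises. The difficulty is that the expected mass could come from an event of tiny probability. Two lemmas exclude this.

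The first finds paths that produce nearly all the gain $e^D$, on the exponential scale, while soon avoiding states whose future value is as large as $e^D$. Fix a large integer $R$ and put
$$
N=R\ell,\qquad\eta=R^{-2},\qquad\varepsilon=R^{-3},\qquad H=-v(\log v).\tag{8}
$$
For $0\le t\le N$, let $\Gamma_t$ be the set of $x$ satisfying
$$
\log u_{N-t}(x)\le\begin{cases}D+\varepsilon\ell,&t<\ell/2,\\ D-c_0\eta\ell,&t\ge\ell/2,\end{cases}\qquad \log v(x)\ge-H-2L\eta\ell .
$$
For $t=N$ we also require $\log v(x)\le-H+2L\eta\ell$. Let $W(x)$ be the sum of $\prod_{t<N}A(\gamma_{t+1},\gamma_t)$ over paths with $\gamma_0=x$ and $\gamma_t\in\Gamma_t$ for all $0\le t\le N$.

**Lemma 4.** *There are $c_0,C>0$, depending only on $\beta,h$, such that for every sufficiently large fixed $R$ the set $\mathcal G=\{x:W(x)\ge e^{D-C\varepsilon\ell}\}$ has $\pi_N(\mathcal G)\ge1/2$.*

The second lemma uses the spine construction of Lyons, Pemantle and Peres [13]. The process $Z_t=u\cdot X_t$ is a martingale. Under the basic conditions, define a law $\mathbf Q$ as follows. Draw $\gamma_0$ from $uX_0/Z_0$ and let $\gamma$ evolve by $S$. Given $\gamma$, run the iteration as usual, except that the law of the single factor $\rho_t(\gamma_t)$ is size-biased.

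Summing over earlier states of $\gamma$ shows that, for any event $E$ determined by the first $t$ compressions,
$$
\mathbf Q(E,\ \gamma_t=y)=\mathbf E\big[\mathbf 1_E\,u(y)X_t(y)\big]/Z_0 .\tag{9}
$$
The entry $w_t=X_t(\gamma_t)$ is always positive under $\mathbf Q$.

**Lemma 5.** *Assume the basic conditions. There is $a>0$, depending only on $\beta,h$, with the following property. Fix $\alpha\in(0,1/4)$, and let $r=\lfloor\alpha\ell\rfloor$ and $t\ge C\ell$. With high $\mathbf Q$-probability, $X_{t+r}$ puts mass at least $e^{ar}w_t$ on the states reachable from $\gamma_t$ in $r$ steps.*

The proof uses a relation between a martingale and its accumulated overlap, an idea from the theory of directed polymers [4, 6]. After this initial growth, Chebyshev's inequality carries the descendants along the paths of Lemma 4. The outcome is the next lemma.

**Lemma 6.** *Under the hypotheses of Theorem 3 there are $\varepsilon>0$ and an integer $R_1$, independent of $\ell$, such that for each $t\ge R_1\ell$, with high $\mathbf Q$-probability,*
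$$
\max_{t\le s\le t+R_1\ell}w_s>e^{\varepsilon\ell}w_t.
$$

Repeating this makes $Z_t$ grow under $\mathbf Q$, which forces it to decay under the original law.

**5.2. Correlated rules.** The experiments in [11] use systematic sampling, whose entries are not independent. For such rules we prove less. The threshold is still necessary for the conclusion of Theorem 2, by an argument close to that of [5].

**Theorem 4.** *Assume (3) and fix $\delta>0$. Let $\Phi$ be multinomial sampling, or Algorithm 1 of [11] with any joint law for its random integers. The latter includes systematic and pivotal sampling. If $V_0=v$ and $m\le e^Dn^{-\delta}$, there is $N\le C\log n$ such that $\Lambda_1\cdots\Lambda_N\le n^{-c}\lambda^N$ with high probability.*

## 6. Discussion

On the Ising transfer matrix, FRI with independent rounding needs a power of the dimension, and the exponent $D/\log n$ stays away from both $0$ and $1$. Keeping large entries exactly does not change this exponent. Neither does any other choice of the level $\tau(V)$ allowed by the basic conditions. The bounds concern (1) in the spin basis. A diagonal change of variables, as in importance sampling, changes $v$ and hence $D$, and is not ruled out.

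Several questions remain open. We have not extended Theorem 3 to correlated rules, and we do not know whether the threshold $e^D$ is attained from the start $e_+$. Our lower bounds concern geometric means and the errors of individual iterates. They do not exclude cancellation in the arithmetic trajectory averages reported in [11].

## List of proofs

We use the Griffiths inequalities, monotonicity in boundary conditions, and standard facts about extremal Gibbs measures [7]. The one deeper input is exponential weak mixing [16, 18]. It says that under (3), changing the boundary of a square of radius $q$ in $\mathbb Z^2$ from all minus to all plus changes the mean of the central spin by at most $Ce^{-cq}$.

**Proof of Lemma 1.** Replace the fields by couplings to an extra spin $\sigma_*$. The products $\sigma_i\sigma_*$ then have the original law. The function $\tilde F(x,\sigma_*)=F(\sigma_*x)$ is supermodular, because marginals of log-supermodular functions are log-supermodular [10].

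In the random-cluster representation, each cluster receives an independent uniform sign. Fix the signs of all but two clusters. Merging those two changes the mean of $\tilde F$ by
$$
\tfrac14\big[\tilde F(+,+)+\tilde F(-,-)-\tilde F(+,-)-\tilde F(-,+)\big]\ge0 .
$$
So the mean does not decrease when the partition into clusters becomes coarser. The random-cluster measure is stochastically increasing in the couplings [8], which proves the first claim. Replacing a spin by an independent sign splits it from its cluster, which proves the second. ∎

**Proof of Lemma 2.** (a) One passes from $v=\pi_0$ to $\pi_k$, and from $\pi_k$ to $\pi$, by adding bonds and fields. Lemma 1 and a limit give $D_k\le\pi(\log u_k)$ and $\pi_k(\log v)\ge v(\log v)$. The remaining inequalities say that $\mathrm{KL}(\pi_k\|\pi)$ and $\mathrm{KL}(\pi\|\pi_k)$ are non-negative.

(b) The column sum $u_1(x)$ depends only on $x_1,x_2$. Hence $u_r(\gamma_0)=\prod_{j<r}u_1(\gamma_j)$ along every path when $r<\ell$, and stationarity gives the equality.

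Let $S_0(y\mid x)=A(y,x)/u_1(x)$. Since $S/S_0=u_1(x)u(y)/u(x)$, the number $\pi(\log u_1)$ is the relative entropy of the pair law $\pi\otimes S$ with respect to $\pi\otimes S_0$. Under the latter, $\sigma_1\sigma_{\ell+1}$ has mean $\tanh\beta$. Under the former, comparison with a four-cycle shows that its mean is at least
$$
\frac{\tanh\beta+\tanh^3\beta}{1+\tanh^4\beta}.
$$
Pinsker's inequality gives $\pi(\log u_1)\ge g$.

(c) Let $j\le\ell$ be the number of unfrozen spins in $\gamma_t$. As a function of these, $\log v_t$ is ferromagnetic. Also $\nu_t$ arises from $v_t$ by adding bonds and fields. Writing $\mathrm{Ent}$ for Shannon entropy, Lemma 1 gives
$$
\mathrm{KL}(\nu_t\|v_t)\le\mathrm{Ent}(v_t)-\mathrm{Ent}(\nu_t)\le j\big(1-H_2(p_0)\big)\log2 .\tag{10}
$$
The lower bound on $D$ follows from (a) and (b). The upper bound follows from (c) and $D_k\to D$. ∎

**Proof of Lemma 3.** *Boundary influence.* Consider a site $i$ of the window $\{t+1,\dots,t+\ell\}$ and the box of unfrozen sites $i+j+j'\ell$ with $|j|,|j'|\le q$. Its influence is the change in $\mathbf P(\sigma_i=1)$ when the unfrozen spins outside the box go from minus to plus.

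Exclude the $O(q)$ sites whose residues modulo $\ell$ are within $q+2$ of $0$ or $N$. For each remaining site, the box is a piece of a horizontally invariant model on a strip, a half-plane or the plane. Its lower edge, if present, is a frozen plus row. Its upper edge, if present, is a row with only downward bonds and no field.

Each of these models has a unique Gibbs measure. Strips are one-dimensional, and the plane is covered by weak mixing. For a half-plane we use a bounded-energy argument in the manner of [3]. Couple the maximal and minimal Gibbs measures monotonically. By weak mixing they disagree at distance $d$ from the edge with probability at most $Ce^{-cd}$. So the expected number of disagreements on the boundary of a large square resting on the edge is bounded independently of its size.

Each such disagreement changes the log-density inside the square by at most $4\beta$. By convexity, the relative entropy of the two measures on these squares is bounded. One measure is therefore absolutely continuous with respect to the other. Both are extremal, so they coincide.

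Index the geometries by the distances from the site to the two edges, a point of the compact space $\{0,1,\dots,\infty\}^2$. The influence is continuous in this index and decreases to zero in $q$. By Dini's theorem it is bounded by some $\omega(q)\to0$, uniformly in the geometry.

*Part (a).* Divide the window into blocks of length $q^2$, cyclically separated by at least one site, leaving out at most $\ell/q^2+q^2+1$ sites. Extend each block $q$ rows up and down, and condition on everything outside the resulting rectangles. The blocks become independent. By McDiarmid's inequality, $F$ is within $\varepsilon\ell/2$ of its conditional mean with high probability.

Couple the conditional law monotonically with the one given by the all-plus condition. The two conditional means of $F$ differ by at most
$$
(\omega(q)+3/q)\ell+O(q^2).
$$
Choosing $q$ large proves (a).

*Parts (b) and (c).* The chain with kernel $S$ is the limit of (4) as $N\to\infty$, given its initial state. It therefore has the Ising conditional laws at all sites beyond $\ell$. The preceding argument gives concentration about the mean once $t\ge(q+2)\ell$.

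To compare means, condition outside the band of $R-2$ rows on each side of the window. The laws $\pi$, $\pi_{R\ell}$, and that of $\gamma_t$ for $t\ge R\ell$, are mixtures of the same conditional laws. By monotone coupling and weak mixing, the conditional means of $F$ differ by at most $Ce^{-cR}\ell$. This proves (c), and a large $R$ gives (b). ∎

**Proof of Theorem 1.** Here $A$ may be any positive multiple of $K$. Put $x_t=A^tv_0$ and
$$
G_t=\{x:u_{N-t}(x)\le\kappa\|x_N\|_1/\|x_t\|_1\}.
$$
On the support of $v_t$, this is the set where $\nu_t\le\kappa v_t$. Define $\xi_0=v_0$ and $\xi_{t+1}=A(\mathbf 1_{G_t}\rho_t\xi_t)$. Then $0\le\xi_t\le X_t$ and $\mathbf E\|X_N-\xi_N\|_1=p\|x_N\|_1$.

For $0\le f\le1$, set $\varphi_N=f$ and $\varphi_t=\mathbf 1_{G_t}A^{\mathsf T}\varphi_{t+1}\le\mathbf 1_{G_t}u_{N-t}$. Then $\varphi_t\cdot\xi_t$ is a martingale. Apply (6) to $\varphi_t\xi_t/X_t$. The next increment has conditional variance at most
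$$
\frac{\|X_t\|_1}{m}\sum_x\xi_t(x)\varphi_t(x)^2\le\frac\kappa m\,\|x_N\|_1\,\frac{\|X_t\|_1}{\|x_t\|_1}\,(u_{N-t}\cdot X_t).
$$
By Cauchy–Schwarz, the mean absolute value of the increment is at most $\|x_N\|_1\sqrt{\kappa/m}$. Summing, and adding the truncation errors in $X_N$ and in its mean, gives
$$
\mathbf E|f\cdot(X_N-x_N)|\le\Delta\|x_N\|_1.
$$
The case $f=\mathbf 1$ is the first claim. Next,
$$
|f\cdot(V_N-v_N)|\le\min\Big\{1,\ \frac{|f\cdot(X_N-x_N)|+|\mathbf 1\cdot(X_N-x_N)|}{\|x_N\|_1}\Big\},
$$
so the left side has second moment at most $2\Delta$. A complex $f$ with $\|f\|_\infty\le1$ splits into four such parts. ∎

**Proof of Theorem 2.** On the support of $v_t$, the function $\log(\nu_t/v_t)$ equals $\log u_{N-t}$ plus a constant. Its mean under $\nu_t$ is $\mathrm{KL}(\nu_t\|v_t)$. By Lemma 2 this is at most $D$ in the first case and $\theta_+\log n$ in the second.

Take $\kappa=mn^{-\delta/2}$. Lemma 3(a) gives $p\le Ne^{-c\ell}$, so $\Delta\le N(2e^{-c\ell}+n^{-\delta/4})$. ∎

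**Proof of Lemma 4.** Write each site as $i=1+j+j'\ell$ with $0\le j<\ell$. Let $I$ consist of the sites in $(\ell,N+\ell]$ with $j+j'$ even and $j\le\ell-2$. No two sites of $I$ are adjacent. Any $k\le\ell$ consecutive sites in that range include at least $k/2-2$ sites of $I$.

Draw a path from $\mu_N$ with $v_0=v$. Independently at each site of $I$, with probability $\eta$, replace the spin by a uniform sign. Call the resulting law $\tilde\mu$. A Lipschitz function of $\gamma_t$ is still concentrated under $\tilde\mu$: apply McDiarmid's inequality to the noise, and Lemma 3(a) to the average over the noise.

We check that $\gamma_t\in\Gamma_t$ with high $\tilde\mu$-probability. By Lemma 2(a), the mean of $\log v(\gamma_t)$ is at least $-H-L\eta\ell$. For $t=N$ it is also at most $-H+L\eta\ell$. Put $k=N-t$. By Lemmas 1 and 2(a), the mean of $\log u_k(\gamma_t)$ is at most $D$, which is enough for $t<\ell/2$.

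Now let $t\ge\ell/2$, and put $k_0=\min\{1/2,\,g/(2L+2)\}$. If $k<k_0\ell$, then
$$
\log u_k\le(L+1)k\le D-g\ell/4
$$
everywhere. Otherwise write
$$
\log u_k(x)=\beta\sum_{i\le\min\{k,\ell-1\}}x_ix_{i+1}+F(x),
$$
where $F$ is ferromagnetic. The noise increases the mean of no term. For at least $k_0\ell/3$ indices in the sum, the site $t+i$ belongs to $I$. For each of these, the noise multiplies the mean of $x_ix_{i+1}$, which is at least $\tanh\beta$, by $1-\eta$. The mean of $\log u_k(\gamma_t)$ is thus at most $D-\eta k_0\ell\,\beta\tanh\beta/3$. We may take
$$
c_0=\min\{g/4,\ k_0\beta\tanh\beta/6\}.
$$
A union bound shows that the event $\Gamma=\{\gamma_t\in\Gamma_t\text{ for all }t\}$ has high $\tilde\mu$-probability.

The noise has only a second order cost. Given the spins outside $I$, those in $I$ are independent under both laws. Their probabilities lie in $[p_0,1-p_0]$ and change by at most $\eta/2$. So, given $\gamma_0$, the density $d\tilde\mu/d\mu_N$ has second moment at most $e^{C\eta^2N}=e^{C\varepsilon\ell}$. By Cauchy–Schwarz,
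$$
W(x)=u_N(x)\,\mu_N(\Gamma\mid\gamma_0=x)\ge u_N(x)\,\tilde\mu(\Gamma\mid\gamma_0=x)^2\,e^{-C\varepsilon\ell}.
$$
Under both laws $\gamma_0$ has law $\pi_N$. With high $\pi_N$-probability, the last conditional probability is at least $1/2$ and $\log u_N(x)\ge D_N-\varepsilon\ell$. Finally, Lemmas 2(a) and 3(c) give $D_N\ge\pi_N(\log u)\ge D-\varepsilon\ell$ for large $R$. ∎

In the next two proofs we use a coupling. A size-biased variable stochastically dominates the original one. Under $\mathbf Q$ we can therefore construct factors $\hat\rho_t\le\rho_t$ that have the ordinary law of the compression factors for $X_t$, conditionally on the entire path $\gamma$ and on all earlier compressions.

**Proof of Lemma 5.** Shift time so that $t=0$, and scale so that $w_0=1$. Let $\Omega_j$ be the set of states reachable from $\gamma_0$ in $j$ steps, and let $M_j$ be the mass of $X_j$ on $\Omega_j$. Follow the descendants of $\gamma_0$ by setting $\xi_0=e_{\gamma_0}$ and $\xi_{j+1}=A(\rho_j\xi_j)$. Then $\|\xi_j\|_1\le M_j$. Put
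$$
z_j=\frac{u\cdot\xi_j}{u(\gamma_0)},\qquad \zeta_j=\frac{u\rho_j\xi_j}{u(\gamma_0)},\qquad O_j=\frac{\|\zeta_j\|_2^2}{\|\zeta_j\|_1^2},\qquad O=\sum_{j<r}O_j,
$$
with $O_j=0$ if $\zeta_j=0$. We prove two lower bounds on $M_r$, one useful for large $O$ and one for small $O$.

*First bound.* On non-negative vectors define
$$
G(\zeta)=\|\zeta\|_1^{1/2}+\tfrac1{23}\|\zeta\|_2^2\,\|\zeta\|_1^{-3/2},\qquad G(0)=0.
$$
Its second derivative in any one coordinate is at most
$$
\|\zeta\|_1^{-3/2}\Big[-\tfrac14+\tfrac1{23}\big(2+\tfrac{15}4\big)\Big]=0.
$$
Independent unbiased rounding therefore does not increase the mean of $G$.

Multiplication by $A$ splits each $\zeta_j(x)$ in the proportions $S(x^{\pm}\mid x)\in[p_0,1-p_0]$. No two pieces merge, since $r<\ell$. The splitting preserves the sum and multiplies the sum of squares by at most $1-p_0$. It thus multiplies $G$ by at most $e^{-c_1O_j}$, where $c_1=p_0/24$. Under the original law, with $\gamma_0$ and $X_0$ fixed, we obtain $\mathbf E[z_r^{1/2}e^{c_1O}]\le2$.

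Given $\gamma_0$ and $X_0$, the $\mathbf Q$-law of these $r$ compressions has density $z_r$. Given the compressions as well, $\gamma_r$ has law proportional to $u\xi_r$. Hence
$$
\mathbf E_{\mathbf Q}\big[z_r^{-1/2}e^{c_1O}\big]\le2,\qquad \mathbf E_{\mathbf Q}\frac{z_r\,u(\gamma_0)}{u(\gamma_r)\|\xi_r\|_1}=1 .
$$
Use Markov's inequality on both, and Lemma 3(b) on $\log u(\gamma_0)$ and $\log u(\gamma_r)$. For any fixed $\varepsilon'>0$ we get, with high probability,
$$
\log M_r\ge2c_1O-\varepsilon'r.\tag{11}
$$

*Second bound.* Let $U_jM_j$ be the mass of $Y_j$ on $\Omega_j$, and let $q_j=\tau_j/M_j$. All states of $\Omega_j$ have the same first two spins, so
$$
M_r\ge u_r(\gamma_0)\prod_{j<r}U_j.
$$
The vector $\zeta_j$ has at least $1/O_j$ nonzero entries, and $Y_j\ge\tau_j$ at each of them. Thus $U_j\ge q_j/O_j\ge q_j$.

Put $q_*=(g/80)^2$. If $q_j>q_*$, then $-\log U_j\le O_j/q_*$.

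Suppose instead that $q_j\le q_*$. Using $\hat\rho_j$ in place of $\rho_j$ gives a variable $\hat U_j\le U_j$ with conditional mean $1$ and variance at most $q_j$. If $q_j=0$ then $U_j=1$. Otherwise the conditional mean of $U_j^{-1/2}$ is at most
$$
q_j^{-1/2}\,\mathbf Q(\hat U_j<\tfrac12)+1+\mathbf E_{\mathbf Q}|\hat U_j-1|\le1+5\sqrt{q_*}\le e^{g/16}.
$$
By Markov's inequality, these steps contribute at most $gr/4$ to $-\sum_j\log U_j$ with high probability. Lemmas 2(b) and 3(b) give $\log u_r(\gamma_0)\ge3gr/4$ with high probability. Therefore
$$
\log M_r\ge gr/2-O/q_* .\tag{12}
$$

Use (12) if $O\le q_*gr/4$. Otherwise use (11) with $\varepsilon'=c_1q_*g/4$. The lemma follows with $a=c_1q_*g/4$. ∎

**Proof of Lemma 6.** Use the parameters (8), and put $\alpha=R^{-5/2}$ and $r=\lfloor\alpha\ell\rfloor$. In this proof $C$ depends only on $\beta,h$. We take $R$ large, so that the ratios $\varepsilon/\alpha$, $\alpha/\eta$ and $\eta/\delta$ are as small as needed. We then take $R_1\ge R+1$ large enough for Lemmas 3(b) and 5 to apply.

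Let $E$ be the event that the conclusion fails. Scale so that $w_t=1$, and rename time $t+r$ as $0$. Since $w_{s+1}\ge e^{-L}Y_s(\gamma_s)\ge e^{-L}\tau_s$, on $E$ we have
$$
\tau_s\le\bar\tau:=e^{L+\varepsilon\ell}\qquad(0\le s\le N).
$$

*The starting configuration.* By Lemma 5, with high probability $X_0$ has mass at least $M=e^{ar}$ on states that agree with $\gamma_0$ outside the last $r$ positions.

The distance to $\mathcal G$ is $1$-Lipschitz, and it vanishes with $\pi_N$-probability at least $1/2$. Its $\pi_N$-mean is at most $\varepsilon\ell$ by Lemma 3(a), so its $\pi$-mean is at most $2\varepsilon\ell$ by Lemma 3(c). By Lemma 3(b), with high probability some $x\in\mathcal G$ lies within distance $3\varepsilon\ell$ of $\gamma_0$.

Condition on $\gamma$ and on the iteration up to time $0$, and assume both events. Choose $0\le\xi_0\le X_0$ of mass exactly $M$, supported on the states just described. Let $J$ consist of the last $r$ positions and those where $x$ differs from $\gamma_0$. Every state in the support of $\xi_0$ agrees with $x$ outside $J$.

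*A smaller process.* Let $P_sy$ be $y$ with its first $\ell-s$ spins overwritten by $x_{s+1},\dots,x_\ell$. For $s\ge\ell$ let $P_sy=y$. Put $\chi_s=e^{-2L}$ if $s+1$ or $s+2$ belongs to $J$, and $\chi_s=1$ otherwise. For $y'\in\{y^+,y^-\}$ define
$$
\tilde A_s(y',y)=\chi_s\,A(P_{s+1}y',P_sy)\,\mathbf 1\{P_{s+1}y'\in\Gamma_{s+1}\},
$$
and let the other entries be zero. On states reachable in $s$ steps from the support of $\xi_0$, we have $\tilde A_s\le A$.

Set $\xi_{s+1}=\tilde A_s(\hat\rho_s\xi_s)$, except that $\hat\rho_s$ is replaced by $1$ from the first time $\tau_s>\bar\tau$ onward. Until that time $\xi_s\le X_s$. In particular $\xi_N\le X_N$ on $E$.

For $f\ge0$ let $\varphi_s^f=\tilde A_s^{\mathsf T}\cdots\tilde A_{N-1}^{\mathsf T}f$. Then $\varphi^f_s\cdot\xi_s$ is a martingale. Independence and (5) give
$$
\operatorname{Var}(f\cdot\xi_N)\le\bar\tau\sum_{s<N}\mathbf E\sum_y\xi_s(y)\varphi_s^f(y)^2\le N\bar\tau\,\mathbf E(f\cdot\xi_N)\max\varphi_s^f(y).\tag{13}
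$$
Here and below, moments are taken under the conditioned law $\mathbf Q$. The maximum is over $s<N$ and $y$ with $P_sy\in\Gamma_s$.

*Total mass.* Take $f=\mathbf 1$. The function $\varphi^{\mathbf 1}_0$ is constant, with value
$$
\phi=W(x)\prod_{s}\chi_s\ge e^{D-C\alpha\ell}.
$$
In general $\varphi_s^{\mathbf 1}(y)\le u_{N-s}(P_sy)\prod_{s'\ge s}\chi_{s'}$. Before time $\ell/2$, at most $6\varepsilon\ell$ of the factors $\chi_s$ differ from $1$. So $\varphi_s^{\mathbf 1}\le e^{C\varepsilon\ell}\phi$ on the relevant states when $s<\ell/2$. For $s\ge\ell/2$ we have $\varphi_s^{\mathbf 1}\le e^{D-c_0\eta\ell}\le\phi$ there.

By (13), $\|\xi_N\|_1$ has mean $M\phi$ and relative variance at most $N\bar\tau e^{C\varepsilon\ell}/M\le e^{-c\ell}$. With high probability,
$$
\|\xi_N\|_1\ge M\phi/2.\tag{14}
$$

*Individual entries.* Take $f=e_{y'}$ with $y'\in\Gamma_N$. Since $A^{N-s}v=v$, whenever $P_sy\in\Gamma_s$ we have
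$$
\varphi_s^f(y)\le A^{N-s}(y',P_sy)\le v(y')/v(P_sy)\le e^{4L\eta\ell}.
$$
Thus $\mathbf E\xi_N(y')\le Me^{4L\eta\ell}$. Summing (13) over $y'$ yields
$$
\mathbf E\|\xi_N\|_2^2\le(M+N\bar\tau)\,e^{4L\eta\ell}M\phi.
$$
As $N\bar\tau\le M$, Markov's inequality shows that with high probability
$$
\|\xi_N\|_2^2+\bar\tau\|\xi_N\|_1\le e^{5L\eta\ell}M^2\phi.\tag{15}
$$

*The contradiction.* By (5) and Cauchy–Schwarz, the ordinary rule retains a nonzero entry $X_N(y)$ with probability at least $X_N(y)/(X_N(y)+\tau_N)$. These probabilities sum to at most $m$. If $E$, (14) and (15) all hold, then
$$
m\ge\sum_y\frac{\xi_N(y)}{\xi_N(y)+\bar\tau}\ge\frac{\|\xi_N\|_1^2}{\|\xi_N\|_2^2+\bar\tau\|\xi_N\|_1}\ge\tfrac14\,\phi\, e^{-5L\eta\ell}\ge e^{D-C\eta\ell}.
$$
This contradicts $m\le e^Dn^{-\delta}$. Hence $\mathbf Q(E)\le e^{-c\ell}$. ∎

**Proof of Theorem 3.** First scale $X_0$ so that $Z_0=1$, and let $t_*=R_1\ell$. By (9), the $\mathbf Q$-mean of $1/(w_{t_*}u(\gamma_{t_*}))$ is at most $n$. So $w_{t_*}u(\gamma_{t_*})\ge n^{-2}$ with high probability.

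Choose an integer $j$ with $j\varepsilon\ge L+3\log2$, and put $N_1=(j+1)R_1\ell$. With high probability the conclusion of Lemma 6 holds at every time in $[t_*,N_1]$. Applying it $j$ times produces $s\le N_1$ with $w_s\ge e^{j\varepsilon\ell}w_{t_*}$. Since $\max u/\min u\le e^{L\ell}$, we get
$$
Z_s\ge w_su(\gamma_s)\ge n.
$$

Let $\varsigma$ be the first time that $Z_s\ge n$, capped at $N_1$. We have shown that $\mathbf Q(Z_\varsigma<n)\le e^{-c\ell}$. Under the original law, $\sqrt{Z_s}$ is a supermartingale. Optional stopping, Cauchy–Schwarz and (9) give
$$
\mathbf E\sqrt{Z_{N_1}}\le\mathbf E\sqrt{Z_\varsigma}\le n^{-1/2}+\mathbf Q(Z_\varsigma<n)^{1/2}\le e^{-c\ell}.
$$
This bound is uniform in $X_0$, so the Markov property lets us iterate it. Returning to $\|X_0\|_1=1$, we find
$$
\mathbf E\|X_t\|_1^{1/2}\le e^{L\ell/2}\,\mathbf E\sqrt{Z_t/Z_0}\le\exp\big(L\ell/2-c\ell\lfloor t/N_1\rfloor\big).
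$$
For $t\ge C\log n$ this is at most $e^{-ct}$, with a new $c$. Markov's inequality gives the last claim. ∎

**Proof of Corollary 1.** Take $N=\lceil C\log n\rceil$ with $C$ from Theorem 3, and condition on $V_{t_0}$. If it is zero, the errors at later steps are constant, so suppose it is not. With probability tending to one,
$$
\sum_{t=t_0}^{t_0+N-1}\log(\lambda/\Lambda_{t+1})\ge cN.
$$
By (6), every compression in the window has mass at least $1/2$, except with probability $4N/m\to0$. On that event $\Lambda_{t+1}/\lambda\ge e^{-L}$, so $\log(\lambda/\Lambda_{t+1})\le C|\Lambda_{t+1}-\lambda|$. This proves the first bound.

The vector $f=K^{\mathsf T}\mathbf 1$ is bounded and satisfies $f\cdot v=\lambda$. By (6), $\mathbf E|\Lambda_{t+1}-f\cdot V_t|\le C/\sqrt m$. The second bound follows from the first. ∎

**Proof of Theorem 4.** We first show that the initial compression retains each $x$ with probability at most $2mv(x)$. This is immediate for multinomial sampling. For Algorithm 1 of [11] the probability is at most $v(x)/\tau$, where $\sum_x\min\{1,v(x)/\tau\}=m$.

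By (10), $D\le H$. Lemma 3(a), applied to $\log v$, then shows that entries exceeding $1/(2m)$ carry total mass at most $e^{-c\ell}$. So $\sum_x\min\{1,2mv(x)\}>m$, which gives $\tau>1/(2m)$.

By Lemmas 2(a) and 3(c), we can fix $R$ so that $N=R\ell$ satisfies $D_N\ge D-\frac\delta4\log n$. Let
$$
\mathcal B=\{x:u_N(x)\ge e^Dn^{-\delta/2}\}.
$$
Since $v(u_N)=1$, we have $v(\mathcal B)\le e^{-D}n^{\delta/2}$. The initial compression therefore removes all of $\mathcal B$, except with probability $2n^{-\delta/2}$.

The descendants of entries outside $\mathcal B$ have expected mass $\pi_N(\mathcal B^c)$ at time $N$. By Lemma 3(a) this is at most $e^{-c\ell}$. Markov's inequality completes the proof. ∎
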